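\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}}
\title{Sharp Pruning Bounds and Inverse Theorems for Shallow ReLU Networks on Arbitrary Convex Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how much cancellation can occur in a shallow ReLU network with unrestricted parameters. Errors are measured in $L^q(\mu)$, $1<q<\infty$, where $\mu$ is the uniform distribution on any convex body in $\R^d$, or any log-concave distribution. We prove that a network $S$ of width $n$ is a sum of blocks, each using at most $3\cdot2^{d-1}$ of its own neurons, whose norms add up to $O(n^{2+\varepsilon}\|S\|)$. The constant does not depend on $\mu$. A stronger form of this estimate has two consequences in $L^2$. First, every network of width $N$ can be pruned to $O(n)$ original neurons with error $O(N^\varepsilon(N/n)^2)$ times that of the best width-$n$ approximation with arbitrary neurons. The exponent $2$ is optimal for every $\mu$. Second, the approximation exponent of every individual function, up to the value $2$, is determined by a $K$-functional. Ordinary weighted variation spaces cannot provide such a characterization on any convex body of dimension at least three. On polytopes, the exponent $2$ in the block estimate is optimal even if the blocks may use new neurons.
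\end{abstract}

\noindent\textbf{Keywords:} Neural networks; Bernstein inequalities; Pruning; Variation spaces; Convex geometry.

\noindent\textbf{MSC codes:} 41A17, 41A27, 52A20, 68T07.

\section{Introduction}
\subsection{Best Approximation by Shallow Networks}

A shallow ReLU network is a sum of ridge functions with one kink each. For $d\ge2$ and $n\ge0$, the networks of width at most $n$ form the set
\[
\Sigma_n=\Big\{\lambda_0+\sum_{j=1}^nc_j(\lambda_j)_+:\ c_j\in\R,\ \lambda_0,\dots,\lambda_n\text{ affine on }\R^d\Big\}.
\]
The affine term can be replaced by two more neurons, so it does not affect rates.

Let $\mu$ be a probability measure on $\R^d$ with a log-concave density. The main example is the uniform distribution $\mu_K$ on a convex body $K$. For $f\in L^q(\mu)$, put
\[
e_n(f)=\inf_{S\in\Sigma_n}\|f-S\|_{L^q(\mu)},\qquad
r_*(f)=\sup\{r\ge0:e_n(f)=O(n^{-r})\}.
\]
Many conditions on $f$ are known to imply a rate. They include Fourier moment conditions \cite{Barron}, sparsity of ridgelet expansions \cite{Candes}, and membership in a variation space or its interpolation spaces \cite{BCDD,SX}. In one variable there is also a converse. Networks are then free-knot splines, and Petrushev's Bernstein inequality identifies their approximation classes \cite{Petrushev,DL}.

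\subsection{Weighted Variation Spaces and Converse Questions}

DeVore, Nowak, Parhi and Siegel \cite{DNPS} raised the problem of characterizing the approximation classes for $d\ge2$. They showed that a description by coefficient conditions must take account of the domain, and introduced weighted variation spaces for this purpose. Yang and Shi \cite{YS} expressed the weights through cap volumes and found the optimal worst-case exponents on several families of convex bodies. Their largest class arises when each neuron is weighted by its own norm. As in \cite{Siegel}, their approximants use only neurons of the given network.

These are worst-case results for prescribed classes, and they suggest two questions about individual functions. Does a good approximation rate force a representation of small weighted cost? And how much is lost, for a given network, by keeping original neurons instead of choosing new ones?

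Both questions require control of cancellation between neurons with large coefficients. The inverse estimates in \cite{GKNV} use Besov regularity and do not characterize shallow approximation for $d\ge2$. Those of Li, Shi and Zhou \cite{LSZ} on the ball require bounds for dual certificates, obtained from separation of the neurons or from spectral bounds for their Gram matrix. See \cite{LMX} for further references. The pruning lower bound in \cite{Ferre} concerns random networks without refitting of coefficients. Here we impose no condition on the parameters.

\subsection{Main Contributions}

\noindent\emph{A uniform bound on cancellation.}
Every network can be regrouped into bounded blocks of its own neurons, with total norm at most $Cn^{2+\varepsilon}$ times the norm of the network (Theorem~\ref{thm:blocks}).

\noindent\emph{The cost of using original neurons.}
Pruning loses at most the square of the compression ratio, up to a factor $N^\varepsilon$. The square is necessary on every domain (Theorem~\ref{thm:prune}).

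\noindent\emph{Inverse theorems and the role of the boundary.}
We characterize $\min\{r_*(f),2\}$ for every $f\in L^2(\mu)$ (Theorem~\ref{thm:inverse}). The characterization uses an $\ell^{2/5}$ coefficient sum. Effects at the boundary rule out the usual $\ell^1$ sum when $d\ge3$ (Theorem~\ref{thm:boundary}).

Section~\ref{sec:setting} fixes notation and Section~\ref{sec:main} states the results. Sections~\ref{sec:discussion} and~\ref{sec:overview} discuss them and outline the argument. The upper bounds are proved in Sections~\ref{sec:blocks} and~\ref{sec:consequences}, and the lower bounds in Section~\ref{sec:lower}.

\section{Problem Formulation}\label{sec:setting}

Throughout, $1<q<\infty$, $\|\cdot\|$ is the norm of $L^q(\mu)$, and $B^d$ is the unit ball. We set
\[
k=3\cdot2^{d-1},\qquad q^*=\max\Big\{q,\frac q{q-1}\Big\},\qquad \frac1{\tau_q}=2+\frac1{q^*}.
\]
In particular, $\tau_2=2/5$.

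\subsection{Original Neurons and Pruning Errors}

Since $(-t)_+=t_+-t$, a neuron is determined by its hyperplane up to a scalar factor and an affine function. A neuron whose hyperplane misses the interior of $\supp\mu$ is affine almost everywhere, and we absorb it into $\lambda_0$. Neurons with distinct hyperplanes that meet this interior are linearly independent modulo affine functions. Thus a network $F$ has a well-defined set $\HH(F)$ of hyperplanes with nonzero coefficient. Its \emph{pruning error} is
\[
p_n(F)=\inf\{\|F-S\|:S\in\Sigma_n,\ \HH(S)\subset\HH(F)\}.
\]
The retained coefficients and the affine term may be adjusted. Clearly $e_n(F)\le p_n(F)$.

\subsection{Block Variation Spaces}

A \emph{block} is an element of $\Sigma_k$. For $0<\tau\le1$, let $\mathbb B_\tau$ be the closure in $L^q(\mu)$ of the finite sums $\sum_ig_i$ of blocks with $\sum_i\|g_i\|^\tau\le1$. Let $\mathcal V$ be the Banach space with unit ball $\mathbb B_1$. It contains every weighted variation space whose normalized dictionary is bounded. Define
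\[
\begin{gathered}
\mathcal K_\tau(f,t)=\inf\{\|f-G\|+tA:A\ge0,\ G\in A\mathbb B_\tau\},\\
s_\tau(f)=\sup\{s\in[0,1]:\mathcal K_\tau(f,t)=O(t^s)\text{ as }t\downarrow0\}.
\end{gathered}
\]
For $q=2$ and $\mu=\mu_K$, the \emph{Bernstein exponent} $\beta(K)$ is the infimum of those $\beta$ for which $\|S\|_{\mathcal V}\le Cn^\beta\|S\|$ for all $n\ge1$ and $S\in\Sigma_n$.

\section{Main Results}\label{sec:main}

\subsection{Results for All Log-Concave Measures}

\begin{theorem}[Regrouping into blocks]\label{thm:blocks}
Let $\varepsilon>0$ and $n\ge1$. Every $S\in\Sigma_n$ is a finite sum $S=\sum_ig_i$ of blocks with $\HH(g_i)\subset\HH(S)$ and
\[
\sum_i\|g_i\|\le\Big(\sum_i\|g_i\|^{\tau_q}\Big)^{1/\tau_q}\le C_{d,q,\varepsilon}\,n^{2+\varepsilon}\|S\|.
\]
\end{theorem}

\begin{theorem}[Pruning compared with best approximation]\label{thm:prune}
Let $q=2$.
\begin{enumerate}
\item[(1)] There is an integer $C_d$ such that, for $\varepsilon>0$, $1\le n\le N$ and $F\in\Sigma_N$,
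\[
p_{C_dn}(F)\le C_{d,\varepsilon}N^\varepsilon(N/n)^2e_n(F).
\]
\item[(2)] For every $\mu$ there are $c,C>0$ with the following property. If $a,n,N$ are positive integers with $Can\le N\le n^2$, some $F\in\Sigma_N$ satisfies $p_{an}(F)>0$ and
\[
p_{an}(F)\ge c\,a^{-2}(N/n)^2e_n(F).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Exponents of individual functions]\label{thm:inverse}
For $q=2$ and every $f\in L^2(\mu)$,
\begin{equation}\label{eq:char}
\min\{r_*(f),2\}=2s_{2/5}(f).
\end{equation}
For $1<q<\infty$ and every $f\in L^q(\mu)$,
\begin{equation}\label{eq:charq}
\min\{1/2,1-1/q\}\,s_1(f)\le\min\{r_*(f),2\}\le2s_1(f).
\end{equation}
Thus $f$ has a positive approximation exponent if and only if $s_1(f)>0$. Moreover, $r_*(f)>2$ implies $f\in\mathcal V$.
\end{theorem}

\subsection{Obstructions at the Boundary}

For $q=2$, the unit ball of $\mathcal V$ is approximated at Maurey's rate $n^{-1/2}$. A matching inverse theorem would need $\beta(K)=1/2$.

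\begin{theorem}[Bernstein exponents]\label{thm:boundary}
Let $q=2$ and $\mu=\mu_K$.
\begin{enumerate}
\item[(1)] Every convex body satisfies $\frac{2d}{d+6}\le\beta(K)\le2$. If $0<s<1$ and $0<r<\frac{2d}{d+6}s$, there is $f$ with $r_*(f)\ge r$ and $s_1(f)\le s$.
\item[(2)] Every polytope satisfies $\beta(K)=2$. For each $r<2$ there is $f\notin\mathcal V$ with $r_*(f)\ge r$.
\end{enumerate}
\end{theorem}

For $d\ge3$ we have $2d/(d+6)>1/2$. On every such body, some functions are therefore approximated polynomially faster than interpolation with $\mathcal V$ predicts.

\section{Discussion}\label{sec:discussion}

\paragraph{\normalfont\itshape Why blocks, and why $2/5$?}
Two nearby neurons can almost cancel, so width alone cannot control a cost assigned to single neurons; see \cite{LSZ}. Blocks remove this obstruction, and Theorem~\ref{thm:blocks} shows that any larger fixed block size gives the same space $\mathcal V$. In $L^2$, the set $\mathbb B_\tau$ is approximated at rate $n^{-(1/\tau-1/2)}$. On polytopes, Theorem~\ref{thm:boundary} excludes every Bernstein inequality of order below $2$. So $2/5$ is the largest $\tau$ for which the two exponents can agree on all bodies.

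\paragraph{\normalfont\itshape When does a wide network contain a good narrow one?}
Suppose that a target is within $\delta$ of $F\in\Sigma_N$, and also within $\delta$ of some unrelated network of width $n$. Theorem~\ref{thm:prune} shows that $O(n)$ neurons of $F$ approximate it with error $O(N^\varepsilon(N/n)^2\delta)$. No bound on the coefficients of either network is needed.

\paragraph{\normalfont\itshape What remains open?}
Because of the factor $n^\varepsilon$, we characterize exponents and do not decide whether they are attained. We also do not determine $\beta(K)$ for curved bodies, or give an efficient algorithm for Theorem~\ref{thm:prune}. For $q\ne2$, a gap remains in \eqref{eq:charq}.

\section{Proof Overview}\label{sec:overview}

We view the coefficients of a network as a measure on the parameter space. The parametrization of neurons has smoothness $1+1/q$ in $L^q$, as used in \cite{SX}. We therefore estimate the measure in the dual of $C^{1,1/q}$. A Whitney-type telescoping sum reduces this to pairings with smooth bumps. Their number is counted by an argument familiar from well-separated pair decompositions, as in \cite{FK}.

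If a bump contains $w$ clusters of neurons, a periodic test function recovers its pairing from the high frequencies of the localized network at cost $w^2$. This is the source of the exponent $2$. In homogeneous coordinates, localization of the parameters is a Fourier multiplier. It is almost local at high frequencies, and different multipliers are almost orthogonal. The finiteness principle of Brudnyi and Shvartsman then converts the pieces into blocks of original neurons.

To reach the boundary, we group neurons by their caps and normalize each group affinely. This idea comes from \cite{BL,YS}; cap coverings for log-concave measures are developed in \cite{Pafis}. Unlike the grouping in \cite{YS}, ours must be smooth in the parameters, since it must not separate neurons that cancel.

\section{Proof of the Block Estimate}\label{sec:blocks}

In this section $\tau=\tau_q$, and all constants may depend on $d$ and $q$. We use two elementary inequalities for nonnegative sequences. The first is H\"older's inequality,
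\begin{equation}\label{eq:holder}
\|(w_i^2b_i)\|_{\ell^\tau}\le\Big(\sum_iw_i\Big)^2\|(b_i)\|_{\ell^{q^*}}.
\end{equation}
The second holds for nonincreasing $(a_i)$:
\begin{equation}\label{eq:tail}
\sum_{i>s}a_i\le a_s^{1-\tau}\sum_ia_i^\tau\le s^{1-1/\tau}\|(a_i)\|_{\ell^\tau}.
\end{equation}

\subsection{Coefficient Measures}

Let $C^{1,1/q}$ consist of the bounded functions on $\R^d$ with bounded, $1/q$-H\"older gradient, and let $X$ be its dual. For a finitely supported measure $\nu$, put
\[
[\nu]=\inf\Big(\sum_i\|\nu_i\|_X^\tau\Big)^{1/\tau}\ge\|\nu\|_X.
\]
The infimum is over finite decompositions $\nu=\sum_i\nu_i$ in which each $\nu_i$ is supported on at most $k$ points of $\supp\nu$.

\begin{lemma}\label{lem:synth}
Let $y\in\R$, and let $u$ range over either $\R^d$ or $\R^{d-1}\times\{1\}$. Fix $c>0$. If $\nu$ has finite support in a fixed bounded set, then
\[
\Big\|\int(y-z\cdot u)_+\,d\nu(z)\Big\|_{L^q(e^{-c|(u,y)|}du\,dy)}\le C\|\nu\|_X.
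\]
\end{lemma}

\begin{proof}
The $z$-gradient of the neuron is $-u\one_{\{y>z\cdot u\}}$. The $q$th power of the distance between its values at $z$ and $z'$ is at most
$\int|u|^q|(z-z')\cdot u|e^{-c|u|}du\le C|z-z'|$.
Pair the neuron with a unit functional and multiply by a fixed cutoff in $z$. The result has bounded norm in $C^{1,1/q}$, and duality gives the claim.
\end{proof}

We use the finiteness principle of \cite{BS}. Suppose that a function on a finite set $E\subset\R^d$ has, from each subset of at most $k$ points, an extension of $C^{1,1/q}$ norm at most one. Then it has an extension from $E$ of norm at most $C$. By finite-dimensional duality and Carath\'eodory's theorem, every measure $\nu$ on $E$ can therefore be written as
\begin{equation}\label{eq:finite}
\nu=\sum_{i=1}^{\#E+1}\rho_i,\quad \supp\rho_i\subset E,\quad\#\supp\rho_i\le k,\quad\sum_i\|\rho_i\|_X\le C\|\nu\|_X.
\end{equation}

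\begin{lemma}\label{lem:original}
Let $\nu$ have $m\ge1$ atoms. Suppose that $\nu$ is a finite sum of functionals $\nu_I\in X$, each depending only on values and first derivatives at two points. Then $[\nu]\le C\log^3(2m)A$, where $A=(\sum_I\|\nu_I\|_X^\tau)^{1/\tau}$.
\end{lemma}

\begin{proof}
Keep the $s$ largest terms and replace derivatives by difference quotients, which converge in $X$. By \eqref{eq:tail}, this gives a measure $\sigma$ with at most $2(d+1)s$ atoms and $\|\nu-\sigma\|_X\le2s^{1-1/\tau}A$. Write $\nu-\sigma=\sum_i\rho_i$ as in \eqref{eq:finite}. Carath\'eodory's theorem for cones gives $t_i\ge0$, at most $Cs$ of them nonzero, such that
\[
\sum_it_i\rho_i=\nu-\sigma\ \text{ on }\supp\sigma,\qquad\sum_it_i\|\rho_i\|_X=\sum_i\|\rho_i\|_X.
\]
The measure $\nu^s=\sigma+\sum_it_i\rho_i$ agrees with $\nu$ on $\supp\sigma$, so it is supported in $\supp\nu$. It has at most $Cs$ atoms, and $\|\nu-\nu^s\|_X\le Cs^{1-1/\tau}A$.

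Use $s=1,2,4,\dots$, with $\nu^{1/2}=0$, and stop with $\nu^s=\nu$ when $s\ge m$. Apply \eqref{eq:finite} to $\nu^s-\nu^{s/2}$. The resulting at most $Cs$ terms have $\tau$th powers of norms summing to at most
$Cs^{1-\tau}(s^{1-1/\tau}A)^\tau=CA^\tau$.
There are at most $C\log(2m)$ values of $s$, and $1/\tau<3$.
\end{proof}

\subsection{A Local Estimate}

A \emph{homogeneous network} on $\R^{d+1}$ is a linear function plus a finite combination of neurons $(\zeta\cdot Y)_+$. Write $Y=(u,y)\in\R^d\times\R$. Modulo linear functions and neurons independent of $y$, such a network equals $\int(y-z\cdot u)_+d\nu(z)$ for a unique finitely supported $\nu$. We call $\nu$ its coefficient measure.

\begin{proposition}\label{prop:local}
Let $G$ be a homogeneous network with coefficient measure $\nu$. Let $\varphi\in C_c^\infty(\R^d)$, and suppose that $E=\supp(\varphi\nu)$ has $m\ge1$ points. Let $W\subset3B^{d+1}$ be open and $0<\gamma\le1$. Assume that, for every $z\in E$, some open ball of radius $\gamma$ in $W$ is centered on the hyperplane $y=z\cdot u$. Then, for $R\ge2$ and every integer $M\ge d+2$,
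\[
[\varphi\nu]\le C_{\varphi,M}\,\gamma^{-d-2}m^2R^2\log^6(mR)
\Big(\|G\|_{L^q(W)}+m(\gamma R)^{-M}\|G\|_{L^q(B^{d+1})}\Big).
\]
\end{proposition}

\begin{proof}
Put $L=\log(mR)$ and $\ell_j=2^{-j}c_1\gamma$, where $0<c_1\le1$ is fixed in Step 2.

\step{Step 1. Decomposition of the measure.}
Choose maximal $\ell_j$-separated subsets $E_j\subset E$ with $E_0\subset E_1\subset\cdots$, and put $E_j=\emptyset$ for $j<0$. Let $\chi\in C_c^\infty((-1,1)^d)$ have integer translates summing to one. A cube of level $j\ge0$ is a pair $Q=(j,i)$, $i\in\mathbb Z^d$, for which $\chi_Q(z)=\chi(z/\ell_j-i)$ does not vanish identically on $E$. Let $z_Q\in E_j$ be a point nearest to $\ell_ji$, so that $|z_Q-\ell_ji|\le C\ell_j$.

For $\Psi\in C^{1,1/q}$, let $P_Q$ be its first-order Taylor polynomial at $z_Q$. The sum of $\chi_QP_Q$ over level $j$ equals $\Psi$ on $E$ when $j$ is large. Telescoping gives
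\begin{equation}\label{eq:telescope}
\langle\varphi\nu,\Psi\rangle=\sum_{Q\text{ of level }0}\langle\nu,\varphi\chi_QP_Q\rangle
+\sum_{(Q,Q')}\langle\nu,\varphi\chi_Q\chi_{Q'}(P_{Q'}-P_Q)\rangle.
\end{equation}
Here $Q'$ is one level finer than $Q$. We keep only pairs for which $z_Q\ne z_{Q'}$ and $\chi_Q\chi_{Q'}$ does not vanish identically on $E$.

Denote the functionals in \eqref{eq:telescope} by $\nu_I$. If $Q$ has level $j$, we give the corresponding $I$ level $j$ and put $\ell_I=\ell_j$ and $z_I=z_Q$. For $\Psi$ of norm one, the value and gradient of $P_{Q'}-P_Q$ at $z_I$ are $O(\ell_I^{1+1/q})$ and $O(\ell_I^{1/q})$. At level zero, those of $P_Q$ are $O(1)$. Hence
\begin{equation}\label{eq:pairing}
\|\nu_I\|_X\le C\gamma^{-2}\ell_I^{1+1/q}|\langle\nu,\Phi_I\rangle|.
\end{equation}
Here $\Phi_I$ is $\varphi\chi_Q$ or $\varphi\chi_Q\chi_{Q'}$, multiplied by $1$ or by a coordinate of $(z-z_I)/\ell_I$, whichever gives the largest pairing. It is supported in $B_I=B(z_I,C_0\ell_I)$ and satisfies $|\partial^\alpha\Phi_I|\le C_\alpha\ell_I^{-|\alpha|}$. We choose $C_0=C_0(d)$ so that $z_{Q'}\in B_I$ as well. At each level, the balls $2B_I$ have bounded overlap.

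Let $J$ be the least integer with $2^J\ge48mR$. For $I$ of level $j$, put
\[
w_I=\#(E_{j+J}\cap2B_I).
\]
Then $1\le w_I\le m$, and $w_I$ balls of radius $\ell_I/(48mR)$ cover $E\cap B_I$. We claim that
\begin{equation}\label{eq:count}
\sum_Iw_I\le CmL.
\end{equation}
The first sum in \eqref{eq:telescope} contributes at most $Cm$. For a pair we have $w_I\ge2$, whereas $2B_I$ contains at most one point of $E_{j-J_0}$ if $2^{J_0}>4C_0$. Thus
$w_I\le2\#\big((E_{j+J}\setminus E_{j-J_0})\cap2B_I\big)$.
Each point lies in $E_{j+J}\setminus E_{j-J_0}$ for at most $J+J_0$ values of $j$. Bounded overlap proves \eqref{eq:count}.

\step{Step 2. A periodic test function.}
Fix $I$, and write $\ell=\ell_I$, $\delta=\ell/R$ and $\delta'=\delta/(16w_I)$. Let $A_t$ denote averaging in $y$ over a centered interval of length $t$. Define
\[
T_I=A_{\delta'}(\mathrm{Id}-A_\delta)^M,\qquad
G_I(u,y)=\int(y-z\cdot u)_+\Phi_I(z)\,d\nu(z).
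\]
Fix $|u|\le3$. The knots of $G_I(u,\cdot)$ lie within $\delta'$ of a set $Z$ of at most $w_I$ points. The points at distance at least $4\delta'$ from $Z+\delta\mathbb Z$ form a $\delta$-periodic set of density at least $1/2$. Let $U$ be its indicator, smoothed by a standard mollifier supported in $[-\delta',\delta']$, and let $\overline U\ge1/2$ be its mean.

The function $h=1-U/\overline U$ is $\delta$-periodic with mean zero. It equals one within $\delta'$ of every knot, and $|h''|\le C(w_IR/\ell)^2$. In particular, $A_\delta h=0$ and $T_Ih=1$ at every knot. Since $T_I$ annihilates affine functions, $T_IG_I(u,\cdot)$ is supported in
\begin{equation}\label{eq:slab}
|y-z_I\cdot u|\le(3C_0+M)\ell.
\end{equation}
Two integrations by parts and the symmetry of $T_I$ give
\[
\langle\nu,\Phi_I\rangle=\int h''(y)\,T_IG_I(u,y)\,dy.
\]
By H\"older's inequality,
$\ell^{1+1/q}|\langle\nu,\Phi_I\rangle|\le C(w_IR)^2\|T_IG_I(u,\cdot)\|_{L^q(\R)}$.

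Let $(u_0,z_I\cdot u_0)$ be the center of a ball of radius $\gamma$ in $W$, and put $W'=\{Y:B(Y,\gamma/2)\subset W\}$. Choose $c_1$ so small that $M\ell_0\le\gamma/4$ and that all points satisfying \eqref{eq:slab} and $|u-u_0|\le\ell_0$ lie in $W'$. This choice depends only on $d,\varphi,M$. Averaging over these $u$ and using \eqref{eq:pairing}, we obtain
\begin{equation}\label{eq:onebump}
\|\nu_I\|_X\le C\gamma^{-d-2}R^2w_I^2\|T_IG_I\|_{L^q(W')}.
\end{equation}

\step{Step 3. Localization as a Fourier multiplier.}
The symbol of $T_I$ is
$\sigma_I(\eta)=\operatorname{sinc}(\delta'\eta/2)(1-\operatorname{sinc}(\delta\eta/2))^M$, where $\operatorname{sinc}t=t^{-1}\sin t$. It satisfies
\begin{equation}\label{eq:symbol}
|\sigma_I(\eta)|\le C\min\{|\delta\eta|^{2M},1,m/|\delta\eta|\}.
\end{equation}
We show that $\Phi_I(-\xi/\eta)\sigma_I(\eta)$, defined as zero for $\eta=0$, is the Fourier transform of a kernel $\kappa_I$ on $\R^{d+1}$ with
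\begin{equation}\label{eq:kernel}
\|\kappa_I\|_{L^1}\le CL,\qquad
\int_{|Y|\ge\gamma/2}|\kappa_I(Y)|(1+|Y|)^MdY\le C(\gamma R)^{-M}.
\end{equation}
Take a smooth $\psi$ supported in $1/2\le|\eta|\le2$ with $\sum_{\Lambda\in2^{\mathbb Z}}\psi(\eta/\Lambda)=1$ for $\eta\ne0$. Let $\kappa^\Lambda$ have Fourier transform $\Phi_I(-\xi/\eta)\psi(\eta/\Lambda)$. In the variables $(\xi+\eta z_I)/(\Lambda\ell)$ and $\eta/\Lambda$, this function has uniformly bounded support and derivatives. The dual variables are $\Lambda\ell u$ and $\Lambda(y-z_I\cdot u)$. Since $\ell\le1$ and $|z_I|\le C$, it follows that
\[
\int|\kappa^\Lambda(Y)|(1+\Lambda\ell|Y|)^MdY\le C.
\]

If $\Lambda\delta\le1$, the same argument applies to $T_I\kappa^\Lambda$, with an extra factor $(\Lambda\delta)^{2M}$. As $\Lambda\ell=R\Lambda\delta$, the tail integral in \eqref{eq:kernel} for this kernel is at most $C(\gamma R)^{-M}(\Lambda\delta)^M$.

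If $\Lambda\delta>1$, we use that $T_I$ is convolution with a measure of total variation at most $2^M$, supported in $|Y|\le\gamma/4$. The tail integral is then at most $C(\gamma R)^{-M}(\Lambda\delta)^{-M}$. Also, $\kappa^\Lambda$ is the $y$-derivative of a kernel of $L^1$ norm at most $C/\Lambda$. Hence $\|T_I\kappa^\Lambda\|_{L^1}\le C\min\{1,(\Lambda\delta')^{-1}\}$. Summing over $\Lambda$ proves \eqref{eq:kernel}.

The image of $\kappa_I(Y)dY$ under $Y\mapsto\zeta\cdot Y$ has Fourier transform $t\mapsto\widehat\kappa_I(t\zeta)$. This equals $\Phi_I(z)\sigma_I(t)$ for $\zeta=(-z,1)$, and vanishes if $\zeta_{d+1}=0$. Applying this to each neuron and to the linear part of $G$ gives
\[
\kappa_I*G=T_IG_I.
\]

\step{Step 4. Summation.}
Bounded overlap at each level and \eqref{eq:symbol} give $\sum_I|\widehat\kappa_I|^2\le CL$. Thus $f\mapsto(\kappa_I*f)_I$ maps $L^2$ to $\ell^2(L^2)$ with norm at most $CL$. By \eqref{eq:kernel}, the same bound holds from $L^1$ to $\ell^\infty(L^1)$ and from $L^\infty$ to $\ell^\infty(L^\infty)$. Complex interpolation gives it from $L^q$ to $\ell^{q^*}(L^q)$. We apply this to $G\one_W$.

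By homogeneity, $\|G(\cdot-Y)\|_{L^q(W')}\le C(1+|Y|)^{d+2}\|G\|_{L^q(B^{d+1})}$. Minkowski's inequality and \eqref{eq:kernel} therefore give
\[
\|\kappa_I*(G\one_{W^c})\|_{L^q(W')}\le C(\gamma R)^{-M}\|G\|_{L^q(B^{d+1})}.
\]
There are at most $CmL$ indices, so
\[
\big\|(\|T_IG_I\|_{L^q(W')})_I\big\|_{\ell^{q^*}}\le CL\Big(\|G\|_{L^q(W)}+m(\gamma R)^{-M}\|G\|_{L^q(B^{d+1})}\Big).
\]
Combine this with \eqref{eq:onebump}, \eqref{eq:count}, \eqref{eq:holder} and Lemma~\ref{lem:original}.
\end{proof}

We next remove the error term. Write $x=(x',x_d)$ and
\[
\phi_z(x)=(x_d-z\cdot(x',1))_+.
\]
The coefficient measure of $S\in\Sigma_n$ records the coefficients of these neurons in $S$, modulo affine functions. Here $S$ is regarded as a function on all of $\R^d$.

\begin{proposition}\label{prop:ball}
Fix $\varepsilon>0$ and a smooth $\varphi$ supported in $|z|\le1/4$. If $S\in\Sigma_n$ has coefficient measure $\nu$ and $\varphi\nu$ has $m$ atoms, then
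\[
[\varphi\nu]\le C_{\varphi,\varepsilon}\,n^\varepsilon m^2\|S\|_{L^q(B^d)}.
\]
\end{proposition}

\begin{proof}
Some interval $(\rho,\rho')\subset(1/2,1)$ of length $1/(2n+2)$ contains none of the distances from the origin to the hyperplanes of $S$. Replace each neuron at distance at least $\rho'$ by the affine function that agrees with it on $\rho'B^d$. Homogenize the result to a network $G(x,x_0)$, and put
\[
W=\{(x,x_0):1/2<x_0<2,\ |x|<\rho'x_0\}.
\]
Then $\|G\|_{L^q(W)}\le C\|S\|_{L^q(B^d)}$. Each hyperplane of $G$ contains a point $(x,1)$ with $|x|\le\rho$, which is the center of a ball of radius $1/(10n)$ in $W$.

Choose a smooth partition of unity $(\varphi_i)$ on the projective space of hyperplanes, subordinate to its $d+1$ coordinate charts. Let $\nu^{(i)}$ be the coefficient measure of $G$ when the $i$th coordinate plays the role of $y$. Lemma~\ref{lem:synth} bounds the network associated with $\varphi_i\nu^{(i)}$. Their sum differs from $G$ by a linear function, which is controlled on a fixed ball inside $W$. Thus
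\[
\|G\|_{L^q(B^{d+1})}\le C\|G\|_{L^q(W)}+C\sum_i[\varphi_i\nu^{(i)}].
\]
Apply Proposition~\ref{prop:local} with $\gamma=1/(10n)$, $R=R_0n^2$ and $M=d+11$. Since $\log^6(nR)\le CR$, the coefficient of $\|G\|_{L^q(B^{d+1})}$ on the right is at most
\[
Cn^{d+5}R^3(\gamma R)^{-M}\le CR_0^{3-M}.
\]
For a large constant $R_0$, this term can be absorbed. We obtain
\[
\|G\|_{L^q(B^{d+1})}\le Cn^{d+10}\|S\|_{L^q(B^d)}.
\]
The hyperplanes with $|z|\le1/4$ were retained, and for them we may take $\gamma=1/10$. Apply Proposition~\ref{prop:local} again, with $y=x_d$, $R=2n^{\varepsilon/3}$ and $M\ge d+2$ so large that $M\varepsilon/3\ge d+11$.
\end{proof}

\subsection{A Smooth Cap Covering}

We use the following known bound \cite{KS}. A log-concave probability density with mean $b$ and covariance $\Gamma$ satisfies
\begin{equation}\label{eq:logconcave}
p(x)\le C_d(\det\Gamma)^{-1/2}\exp\big(-c_d|\Gamma^{-1/2}(x-b)|\big).
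\end{equation}

\begin{lemma}\label{lem:normal}
Let $H^+$ be a halfspace with $\theta=\mu(H^+)\in(0,1/2]$. There are affine coordinates in which $H^+=\{x_d\ge0\}$ and the density $p$ of $\mu$ satisfies
\begin{equation}\label{eq:normal}
p\ge c\theta\ \text{ on }2B^d,\qquad
p(x)\le C\theta e^{-c|x|}\ \text{ if }x_d\ge-1-c|x|.
\end{equation}
The constants depend only on $d$.
\end{lemma}

\begin{proof}
Condition $\mu$ on the parallel halfspace of mass $3\theta/2$ containing $H^+$, and put the conditional measure in isotropic position. Each side of $H=\partial H^+$ has conditional mass at least $1/3$. By \eqref{eq:logconcave}, for small $c$ the convex set where the conditional density is at least $c$ is uniformly bounded and has volume bounded below on both sides of $H$. It therefore contains a ball of fixed radius on each side. By convexity, it also contains such a ball centered on $H$.

Apply a similarity that takes this last ball to $3B^d$ and $H^+$ to $\{x_d\ge0\}$. We obtain the lower bound, and the upper bound for $x_d\ge-2$. Choose $r_0=r_0(d)$ so that $p(x)\le p(0)/e$ when $|x|=r_0$ and $x_d\ge-2$. Suppose that $x_d\ge-1-|x|/r_0$. If $|x|\le r_0$, then $x_d\ge-2$. Otherwise $r_0x/|x|$ has last coordinate at least $-2$, and log-concavity gives $p(x)\le p(0)e^{-|x|/r_0}$.
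\end{proof}

For each $H\in\HH(S)$, fix such coordinates for a side of mass $\theta_H\le1/2$. Let $M_H$ be the unit ball of these coordinates, and let $H_z^+=\{x_d\ge z\cdot(x',1)\}$. Choose $0<c_0\le1/4$, depending only on $d$, so small that for $|z|\le c_0$ the upper bound in \eqref{eq:normal} holds on $H_z^+$ and $\mu(H_z^+)\le3\theta_H/2$. This is possible because $\mu(H_z^+\setminus H^+)\le C|z|\theta_H$. Put
\[
U_H=\{\partial H_z^+:|z|\le c_0\},\qquad U_H'=\{\partial H_z^+:|z|\le c_0/2\}.
\]
Call $H$ and $H'$ \emph{neighbors} if $M_H$ meets $M_{H'}$ or $U_H$ meets $U_{H'}$.

\begin{lemma}\label{lem:neighbors}
The change of coordinates between neighbors, and its inverse, have coefficients bounded in terms of $d$.
\end{lemma}

\begin{proof}
Suppose that $x\in M_H\cap M_{H'}$. The function
\[
v\longmapsto\min\{p(x+v),p(x-v)\}/p(x)
\]
is affinely invariant. In either system it is at least $c$ for $|v|\le1$. It is at most $Ce^{-c|v|}$ for all $v$, because one of $x\pm v$ has last coordinate at least $-1$. The two Euclidean norms are therefore comparable. The point $x$ has bounded coordinates in both systems, which controls the translation.

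Now suppose that $U_H$ and $U_{H'}$ share a hyperplane. If both charts select the same side of it, condition $\mu$ on that side. The conditional density is at least $c$, in either system, on the ball of radius $1/4$ centered at $(0,\dots,0,1)$. If the charts select opposite sides, both sides have mass at most $3/4$, hence at least $1/4$. Then $\theta_H,\theta_{H'}\ge1/6$, and $\mu$ itself has this lower bound.

For a log-concave probability density, such a lower bound gives $\Gamma\ge c\,\mathrm{Id}$. Then \eqref{eq:logconcave} gives $\det\Gamma\le C$, hence $\Gamma\le C\,\mathrm{Id}$, and finally $|b|\le C$. The same measure thus has bounded mean and covariance comparable to the identity in both systems.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blocks}]
Select $H_1,H_2,\dots\in\HH(S)$ successively, with $H_i\notin\bigcup_{j<i}U'_{H_j}$, until the sets $U'_{H_i}$ cover $\HH(S)$. Each $H_i$ has boundedly many selected neighbors. Indeed, use the coordinates of $H_i$ to identify hyperplanes with points of the compact projective space. By Lemma~\ref{lem:neighbors}, $U'_{H_j}$ contains a ball of fixed radius around each neighbor $H_j$. The selection rule makes these neighbors uniformly separated.

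Let $\varphi$ be smooth, supported in $|z|<c_0$, and equal to one for $|z|\le c_0/2$. In the chart of $H_i$, it defines a function $\varphi_i$ on hyperplanes. Put $\omega_i=\prod(1-\varphi_j)$, where the product is over neighbors with $j<i$. Then $\sum_i\varphi_i\omega_i=1$ on $\HH(S)$. By Lemma~\ref{lem:neighbors}, $\omega_i$ has bounded $C^2$ norm for $|z|\le1$ in the chart of $H_i$. Multiplication by $\omega_i$ is thus bounded in $X$ on measures supported in $|z|\le c_0$.

Let $\nu_i$ be the coefficient measure of $S$ in this chart, and let $m_i$ be the number of atoms of $\varphi\nu_i$. Modulo an affine function, $S$ is the sum of the networks $\int\phi_z\,\omega_i\varphi\,d\nu_i$. Decompose $\varphi\nu_i$ by Proposition~\ref{prop:ball} and multiply each piece by $\omega_i$. This gives blocks $g_{i,j}$ of original neurons. They vanish outside the region where the upper bound in \eqref{eq:normal} holds. Lemma~\ref{lem:synth} and \eqref{eq:normal} yield
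\[
\Big(\sum_j\|g_{i,j}\|^\tau\Big)^{1/\tau}\le Cn^\varepsilon m_i^2\theta_{H_i}^{1/q}\|S\|_{L^q(B^d)}\le Cn^\varepsilon m_i^2\|S\one_{M_{H_i}}\|.
\]
The bound on the number of neighbors gives $\sum_im_i\le Cn$ and $\sum_i\|S\one_{M_{H_i}}\|^q\le C\|S\|^q$. Since $q^*\ge q$, \eqref{eq:holder} gives the required bound for all the $g_{i,j}$. The remaining affine function is one more block, with norm at most $\|S\|+\sum_{i,j}\|g_{i,j}\|$.
\end{proof}

\section{Proofs of the Pruning and Inverse Theorems}\label{sec:consequences}

The next lemma gives Maurey's rate while preserving $n$ linear constraints exactly. Its proof is a partial coloring argument in the tradition of \cite{BF}; a related coefficient update is used in \cite{Siegel}.

\begin{lemma}\label{lem:sparse}
Let $g_1,\dots,g_m$ lie in a real Hilbert space, let $A=\sum_i\|g_i\|$, and let $a_1,\dots,a_m\in\R^n$, $n\ge1$. There are $t_i\ge0$, fewer than $8(n+1)$ of them nonzero, such that
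\[
\sum_it_ia_i=\sum_ia_i,\qquad\Big\|\sum_i(1-t_i)g_i\Big\|\le CAn^{-1/2}.
\]
\end{lemma}

\begin{proof}
Start with $t_i=1$. We preserve $\sum t_ia_i$ and $\sum t_i\|g_i\|$. Suppose that $s\ge8(n+1)$ coefficients are nonzero. Among the corresponding vectors $t_ig_i$, select the $s'=\lceil s/2\rceil$ shortest. Their norms are at most $2A/s$. By the trace bound, their Gram matrix has at most $s'/4$ eigenvalues above $16A^2/s^2$.

Consider those $x\in\R^{s'}$ that are orthogonal to the corresponding eigenvectors and satisfy $\sum x_it_ia_i=0$ and $\sum x_it_i\|g_i\|=0$. This subspace has dimension at least $s'/2$. A vertex $x$ of its intersection with $[-1,1]^{s'}$ has at least $s'/2$ coordinates equal to $\pm1$. After changing the sign of $x$ if necessary, at least $s'/4$ of them equal $-1$.

Replace the selected $t_i$ by $(1+x_i)t_i$. At most $7s/8$ coefficients remain, and $\sum t_ig_i$ moves by at most $4As^{-1/2}$. Iteration gives a geometric sum of errors bounded by $CAn^{-1/2}$.
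\end{proof}

Suppose now that $q=2$ and $D=\sum g_i$ is a finite sum of blocks with $(\sum\|g_i\|^{2/5})^{5/2}\le A$. Keep the $n$ largest blocks. By \eqref{eq:tail}, the norms of the others sum to at most $An^{-3/2}$. Applying Lemma~\ref{lem:sparse} to them gives
\begin{equation}\label{eq:jackson}
D'=\sum_it_ig_i\in\Sigma_{Cn},\qquad\|D-D'\|\le CAn^{-2},
\end{equation}
while preserving any $n$ prescribed linear functionals of $D$.

\begin{proof}[Proof of Theorem~\ref{thm:prune}(1)]
Let $S\in\Sigma_n$. Apply Theorem~\ref{thm:blocks} to $D=F-S\in\Sigma_{2N}$. Then apply \eqref{eq:jackson}, preserving the coefficient of each hyperplane in $\HH(S)$. Put $F'=S+D'$. It has width at most $C_dn$ and uses only hyperplanes from $\HH(F)\cup\HH(S)$. On $\HH(S)$ its coefficients equal those of $F$, so $\HH(F')\subset\HH(F)$. Finally,
\[
\|F-F'\|=\|D-D'\|\le CN^{2+\varepsilon}n^{-2}\|F-S\|.
\]
Take the infimum over $S$.
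\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
The error $e_n$ is $1$-Lipschitz in its argument. For $q=2$, \eqref{eq:jackson} therefore gives $e_n(f)\le C\mathcal K_{2/5}(f,n^{-2})$. Maurey's theorem in $L^q$ states that the closed convex hull of a subset of the unit ball is approximated by $n$-term sums with error $C_qn^{-b}$, where $b=\min\{1/2,1-1/q\}$ \cite{DGDS}. Hence $e_n(f)\le C\mathcal K_1(f,n^{-b})$. This proves the lower bounds for $\min\{r_*(f),2\}$.

Conversely, let $0<r<\min\{r_*(f),2\}$ and $\tau\in\{\tau_q,1\}$. Choose $S_j\in\Sigma_{2^j}$ with $\|f-S_j\|\le C2^{-jr}$, and put $S_{-1}=0$. Applying Theorem~\ref{thm:blocks} to each $S_j-S_{j-1}$ gives
\[
S_J\in C\Big(\sum_{j=0}^J2^{j(2+\varepsilon-r)\tau}\Big)^{1/\tau}\mathbb B_\tau\subset C2^{J(2+\varepsilon-r)}\mathbb B_\tau.
\]
Thus $\mathcal K_\tau(f,2^{-J(2+\varepsilon)})\le C2^{-Jr}$, so $s_\tau(f)\ge r/(2+\varepsilon)$. Let $\varepsilon\downarrow0$ and take the supremum over $r$. If $r_*(f)>2$, choose instead $2+\varepsilon<r<r_*(f)$. The series $\sum_j(S_j-S_{j-1})$ then converges absolutely in $\mathcal V$.
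\end{proof}

\section{Lower Bounds and Optimal Exponents}\label{sec:lower}

From now on $q=2$. We use two elementary spline approximations. For $m\ge1$ and a fixed Schwartz function $\psi$, there are continuous piecewise linear functions $f_m,\psi_m$ with at most $m$ knots such that
\begin{equation}\label{eq:splines}
|t^2-f_m(t)|\le Cm^{-2}(1+t^4),\qquad|\psi(t)-\psi_m(t)|\le Cm^{-2}(1+t^2)^{-1}.
\end{equation}
For $m\ge4$, interpolate at $\tan(\pi j/(2m'))$, $|j|<m'=\lfloor m/2\rfloor$. The spacing near $t$ is $O((1+t^2)/m)$, and the extreme knots have size comparable to $m$. Extend $f_m$ by constants. For $\psi_m$, replace the two extreme values by zero and extend by zero, so that it has compact support. For $m<4$, use the zero function.

\subsection{Optimality of the Pruning Bound}

\begin{proof}[Proof of Theorem~\ref{thm:prune}(2)]
Choose affine coordinates in which the density of $\mu$ is bounded below on $[-2,2]^d$. Put $\eta=n/N$, $m=\lfloor N/3\rfloor$, and
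\[
F(x)=\frac{f_m(x_2+\eta x_1)+f_m(x_2-\eta x_1)-2f_m(x_2)}{2\eta^2}.
\]
With $t^2$ in place of $f_m(t)$, this expression equals $x_1^2$. All moments of $\mu$ are finite, so \eqref{eq:splines} gives $\|F-x_1^2\|\le Cn^{-2}$. Comparison with $f_n(x_1)$ gives $e_n(F)\le Cn^{-2}$.

If $S$ uses at most $an$ neurons of $F$, then, up to an affine function,
\[
S-x_1^2=u_+(x_2+\eta x_1)+u_-(x_2-\eta x_1)+u_0(x_2),
\]
where $u_0(t)-t^2/\eta^2$ is piecewise linear with at most $an$ knots. Put $h=1/(4an)$. Since $N\le n^2$, we have $h/\eta\le1/4$. Take the product of the difference operators with steps $(\pm h/\eta,h,0,\dots,0)$. It annihilates the first two terms and all affine functions. On the last term it equals $2h^2/\eta^2$ whenever $[x_2,x_2+2h]$ contains no knot. This holds on at least half of $[0,1]^d$. Hence $\|S-x_1^2\|\ge ch^2/\eta^2$, and
\[
p_{an}(F)\ge\big(c\,a^{-2}(N/n)^2-C\big)n^{-2}.
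\]
The claim follows when $N/(an)$ is sufficiently large.
\end{proof}

\subsection{Limits of Blocks}

The ratios $\|S\|_{\mathcal V}/\|S\|$ and $\mathcal K_1(S,t)/\|S\|$ are unchanged by affine maps and by rescaling the measure. We may therefore use Lebesgue measure on affine images $K_\delta$ of $K$. Suppose that these \emph{exhaust} an open convex set $O$, meaning that each compact subset of $O$ lies in $K_\delta$ for all small $\delta$.

Let $\mathcal L$ consist of the functions
\[
g=\lambda_0+\sum_{i=1}^l\lambda_i\one_{H_i^+},\qquad l\le k,\qquad\|g\|_{L^2(O)}\le1,
\]
where the $\lambda_i$ are affine and the $H_i=\partial H_i^+$ are distinct hyperplanes meeting $O$.

\begin{lemma}\label{lem:limit}
Each $g\in\mathcal L$ vanishes on the unbounded cells into which its hyperplanes divide $O$, and $\lambda_i=0$ whenever $H_i\cap O$ is unbounded. If $f\in L^2(O)$ has compact support in $O$, then
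\[
\limsup_{\delta\downarrow0}\ \sup\Big\{\int fg:g\in\Sigma_k,\ \|g\|_{L^2(K_\delta)}\le1\Big\}\le\sup_{g\in\mathcal L}\int fg.
\]
\end{lemma}

\begin{proof}
A nonzero affine function is not square integrable on an unbounded open convex set. If $H_i\cap O$ is unbounded, it contains an unbounded facet shared by two cells. The two affine pieces vanish, and their difference is $\pm\lambda_i$.

Take a sequence of admissible blocks with $\delta\to0$. After passing to a subsequence, it converges weakly on compact subsets of $O$ to some $g$ with $\|g\|_{L^2(O)}\le1$. We may also assume that each of the $k$ hyperplanes either converges to a hyperplane meeting $O$ or leaves every compact subset of $O$. Away from the limit hyperplanes, on any compact set, the blocks eventually belong to the finite-dimensional space of functions $\lambda_0+\sum\lambda_i\one_{H_i^+}$. Thus $g\in\mathcal L$.
\end{proof}

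We shall use one standard consequence of the closed graph theorem. Let $\mathcal A^r$ be the quasi-Banach space with quasi-norm $\|f\|+\sup_nn^re_n(f)$. If $\mathcal A^r$ is contained in a Banach space $\mathcal Y$ that embeds continuously in $L^2$, then
\begin{equation}\label{eq:graph}
\|S\|_{\mathcal Y}\le Cn^r\|S\|,\qquad S\in\Sigma_n.
\end{equation}

\subsection{General Convex Bodies}

\begin{proof}[Proof of Theorem~\ref{thm:boundary}(1)]
Theorem~\ref{thm:blocks} gives $\beta(K)\le2$. Assume that $0\in\operatorname{int}K$, and put $D=\{x':(x',0)\in\operatorname{int}K\}$. The bodies $K_\delta=\{(x',y):(x',\delta y)\in K\}$ exhaust $O=D\times\R$.

\step{Step 1. Blocks cannot concentrate within $D$.}
For $g\in\mathcal L$, Lemma~\ref{lem:limit} leaves only hyperplanes $y=a_i\cdot x'+b_i$, and $g$ vanishes for large $|y|$. At a frequency $\eta\ne0$, its Fourier transform in $y$ is a sum of at most $k$ terms $e^{-\mathrm i\eta a_i\cdot x'}$ with affine coefficients in $x'$.

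The Tur\'an--Nazarov inequality \cite{Nazarov} states that a sum $v$ of $l$ exponentials with imaginary exponents satisfies $\sup_I|v|\le(C|I|/|J|)^{l-1}\sup_J|v|$ for a measurable subset $J$ of an interval $I$. By taking limits, it applies here with $l=2k$ in each coordinate. Chebyshev's inequality lets us replace the supremum on the right by the $L^2$ norm on a fixed subinterval. Apply this successively in the $d-1$ coordinates, using a fixed cube inside $D$, and integrate in $\eta$. We obtain
\begin{equation}\label{eq:spread}
\sup_{x'\in D}\|g(x',\cdot)\|_{L^2(\R)}\le C_D,\qquad g\in\mathcal L.
\end{equation}

\step{Step 2. A network concentrated at a cap of $D$.}
Let $v\in\overline D$ be farthest from the origin, and put $t(x')=(|v|^2-v\cdot x')/(2|v|^2)\in[0,1]$. For a large integer $L$, let $\rho=|\{x'\in D:t\le1/L\}|$. Comparison with the ball of radius $|v|$ gives $\rho\le CL^{-d/2}$. Dilation about $v$ gives $|\{t\le2^j/L\}|\le2^{j(d-1)}\rho$ for $j\ge0$.

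Take a nonzero real Schwartz function $\psi$ with $\widehat\psi$ supported in $1\le|\eta|\le2$. Define
\[
\Pi(\theta)=\Big(\frac{\sin(L\theta/2)}{L\sin(\theta/2)}\Big)^{2d}=\sum_{|j|\le dL}w_je^{\mathrm ij\theta},\qquad
S(x',y)=\sum_jw_j\psi_m(y+jt(x')).
\]
Define $S_0$ in the same way with $\psi$ in place of $\psi_m$. Its Fourier transform in $y$ is $\widehat\psi(\eta)\Pi(\eta t)$. Thus $\int|S_0|^2dy$ is at most $C(1+Lt)^{-4d}$, and is at least $c$ for $t\le1/L$. Both $S_0$ and $S_0\one_{\{t\le1/L\}}$ consequently have norm comparable to $\rho^{1/2}$ in $L^2(O)$.

Periodicity gives $\int_0^1|\Pi(\eta t)|^2dt\le C/L+C/(1+L|\eta|)$. The $L^1$ and $L^2$ norms of $\psi-\psi_m$ are $O(m^{-2})$, and the level sets of $t$ in $D$ have bounded area. Plancherel's theorem yields
\[
\|S-S_0\|_{L^2(O)}^2\le Cm^{-4}L^{-1}\log L.
\]
Take $m=\lceil C_1(\log L/(L\rho))^{1/4}\rceil$ with $C_1$ large. Then $S$ and $S\one_{\{t\le1/L\}}$ also have norm comparable to $\rho^{1/2}$. The width of $S$ is at most
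\[
n=(2dL+1)m\le C\rho^{-(d+6)/(4d)}\log(1/\rho).
\]

\step{Step 3. Duality.}
Choose a compact $D'\subset D\cap\{t\le1/L\}$ such that $f=S\one_{D'\times\R}$ still has norm comparable to $\rho^{1/2}$. By \eqref{eq:spread} and the Cauchy--Schwarz inequality, $\int fg\le C\rho^{1/2}\|f\|$ for $g\in\mathcal L$. By Lemma~\ref{lem:limit}, the same bound, with a larger $C$, holds for all unit blocks on $K_\delta$ when $\delta$ is small. Also $\|S\|_{L^2(K_\delta)}\to\|S\|_{L^2(O)}$ by dominated convergence. For $G\in A\mathbb B_1$ on such a body,
\[
\|f\|^2=\int fS\le\|f\|\big(\|S-G\|+C\rho^{1/2}A\big).
\]
Hence $\mathcal K_1(S,\rho^{1/2})\ge c\|S\|$.

For each $0<\beta<2d/(d+6)$, we have therefore found arbitrarily large $n$ and nonzero $S\in\Sigma_n$ on $K$ with $\mathcal K_1(S,n^{-\beta})\ge c\|S\|$. This proves $\beta(K)\ge2d/(d+6)$. If $r<\beta s$, it also contradicts \eqref{eq:graph} for the norm $\|f\|_{\mathcal Y}=\sup_{0<t\le1}t^{-s}\mathcal K_1(f,t)$. Any $f\in\mathcal A^r\setminus\mathcal Y$ has the asserted properties.
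\end{proof}

\subsection{Polytopes}

At a vertex, analytic continuation detects almost all of the cancellation allowed by Theorem~\ref{thm:blocks}.

\begin{proof}[Proof of Theorem~\ref{thm:boundary}(2)]
Place a vertex of $K$ at the origin. The bodies $K_\delta=\delta^{-1}K$ exhaust the interior $O$ of its tangent cone. Choose linear coordinates in which
\[
O\subset\{x_d\ge c|x|\},\qquad[-2,2]^{d-1}\times\{1\}\subset O.
\]

\step{Step 1. An analytic transform of blocks.}
For $g\in L^2(O)$ and $|t|<1$, write $\xi=(t,x'',1)$ and put
\[
\mathcal Rg(t)=\int_{[-1,1]^{d-2}}\int_0^\infty g(r\xi)\frac{r^{d-1}}{(1+r)^{d+2}}\,dr\,dx''.
\]
For $d=2$, the variable $x''$ is omitted. By the Cauchy--Schwarz inequality, the inner integral has $L^2(dt\,dx'')$ norm at most $C\|g\|_{L^2(O)}$.

Let $g\in\mathcal L$. A hyperplane with a nonempty bounded section has the form $z\cdot x=1$, with $z\cdot x>0$ on $O$. By Lemma~\ref{lem:limit}, $g$ is a sum of at most $k$ terms $(\alpha+b\cdot x)\one_{\{z\cdot x<1\}}$. Substituting $r/(1+r)$ as the variable shows that the inner integral of such a term is
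\begin{equation}\label{eq:rational}
\alpha\Big(\frac{v^d}d-\frac{v^{d+1}}{d+1}\Big)+(b\cdot\xi)\frac{v^{d+1}}{d+1},\qquad v=\frac1{1+z\cdot\xi}.
\end{equation}
For fixed $x''$, the inner integral of $g$ is therefore a rational function $P(t)/Q(t)$. Here $Q$ is a product of at most $k'=k(d+1)$ factors $1-t/t_j$ with real $|t_j|\ge2$, and $\deg P\le k'+1$.

On $[-1,1]$ we have $|Q|\le C$, so the coefficients of $P$ are bounded by $C\|P/Q\|_{L^2(-1,1)}$. Let $\Omega=\mathbb C\setminus\{t\in\R:|t|\ge2\}$ and $\Delta(t)=\operatorname{dist}(t,\partial\Omega)$. For $t\in\Omega$, we have $|1-t/t_j|\ge\Delta(t)/(\Delta(t)+|t|)$. Integrating in $x''$, we find that $\mathcal Rg$ extends holomorphically to $\Omega$, with
\begin{equation}\label{eq:analytic}
|\mathcal Rg(t)|\le C(1+|t|)^{k'+1}\big(1+|t|/\Delta(t)\big)^{k'}.
\end{equation}
By Montel's theorem, this remains true on the closed convex hull of $\mathcal L$ in $L^2(O)$.

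\step{Step 2. A small network with a large transform.}
For $1\le\sigma\le2$ and $a\in[a_0,a_0+1]$, consider the neuron
\[
\phi_{a,\sigma}(x)=\big(1+x_1/a-\sigma(x_d-x_1/a)\big)_+.
\]
Fix $a_0\ge2$ so large that, on $O$, these neurons vanish for $x_d\ge2$, and $|x_1|/a\le1/3$ for $x_d\le2$. By \eqref{eq:rational},
\[
\mathcal R\phi_{a,\sigma}(t)=c_d(1+\sigma)^{-d}(1-t/a)^{-d}.
\]
Let $\chi$ be a smooth probability density supported in $(1,2)$. The function $h(v)=\int(1-\sigma v)_+\chi(\sigma)d\sigma$ is smooth, and on $O\cap\{x_d\le2\}$,
\[
\Psi_a(x):=\int\phi_{a,\sigma}(x)\chi(\sigma)\,d\sigma=(1+x_1/a)\,h\Big(\frac{x_d-x_1/a}{1+x_1/a}\Big).
\]
Thus each derivative of $\Psi_a$ with respect to $a$ is bounded in $L^2(O)$.

Divide $[1,2]$ into $m$ equal intervals. On each, replace $\chi\,d\sigma$ by an atom with the same mass and barycenter. This gives a network $\Psi_a^m$ of width at most $m$. At any point, only the interval containing the kink causes an error, so $\|\Psi_a-\Psi_a^m\|_{L^2(O)}\le Cm^{-2}$.

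Fix an integer $M\ge1$. For large $m$, put $\eta=m^{-2/M}$, $a_j=a_0+j\eta$ and
\[
S=\sum_{j=0}^M(-1)^j\binom Mj\Psi^m_{a_j}\in\Sigma_{(M+1)m}.
\]
The $M$th difference of $\Psi_a$ is $O(\eta^M)$, so $\|S\|_{L^2(O)}\le C_Mm^{-2}$. On the other hand,
\[
\mathcal RS(t)=b_m\sum_{j=0}^M(-1)^j\binom Mj(1-t/a_j)^{-d},\qquad b_m\ge c>0.
\]
At $t_*=a_0+\mathrm i c_M\eta$, with $c_M>0$ sufficiently small, the term $j=0$ dominates and $|\mathcal RS(t_*)|\ge1$. The right side of \eqref{eq:analytic} is at most $C_M\eta^{-k'}$ there. Hence $S$ lies outside $A\,\overline{\operatorname{conv}}\,\mathcal L$ for $A=c_M'\eta^{k'}$.

\step{Step 3. Return to the polytope.}
Separate $S$ strictly from this bounded closed convex set by some $f\in L^2(O)$. By density, we may take $f$ with compact support in $O$. Lemma~\ref{lem:limit} then gives $\|S\|_{\mathcal V}\ge A$ on $K_\delta$ for small $\delta$. Since $K_\delta\subset\overline O$, on this body we have
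\[
\|S\|_{\mathcal V}\ge c_M''\,m^{2-2k'/M}\|S\|.
\]
As $M$ is arbitrary, $\beta(K)\ge2$. For $r<2$ this contradicts \eqref{eq:graph} with $\mathcal Y=\mathcal V$, so $\mathcal A^r\not\subset\mathcal V$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BL} I. B\'ar\'any and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika} 35 (1988), 274--291.
\bibitem{Barron} A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39 (1993), 930--945.
\bibitem{BCDD} A. R. Barron, A. Cohen, W. Dahmen and R. A. DeVore. Approximation and learning by greedy algorithms. \emph{Ann. Statist.} 36 (2008), 64--94.
\bibitem{BF} J. Beck and T. Fiala. ``Integer-making'' theorems. \emph{Discrete Appl. Math.} 3 (1981), 1--8.
\bibitem{BS} Yu. Brudnyi and P. Shvartsman. Whitney's extension problem for multivariate $C^{1,\omega}$-functions. \emph{Trans. Amer. Math. Soc.} 353 (2001), 2487--2512.
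\bibitem{Candes} E. J. Cand\`es. Ridgelets and the representation of mutilated Sobolev functions. \emph{SIAM J. Math. Anal.} 33 (2001), 347--368.
\bibitem{DL} R. A. DeVore and G. G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem{DNPS} R. DeVore, R. D. Nowak, R. Parhi and J. W. Siegel. Weighted variation spaces and approximation by shallow ReLU networks. arXiv:2307.15772.
\bibitem{DGDS} M. J. Donahue, L. Gurvits, C. Darken and E. Sontag. Rates of convex approximation in non-Hilbert spaces. \emph{Constr. Approx.} 13 (1997), 187--220.
\bibitem{FK} C. Fefferman and B. Klartag. Fitting a $C^m$-smooth function to data I. \emph{Ann. of Math.} 169 (2009), 315--346.
\bibitem{Ferre} D. Ferr\'e, F. Giroire, F. Mallmann-Trenn and E. Natale. Structured vs. unstructured pruning: an exponential gap. arXiv:2603.02234.
\bibitem{GKNV} R. Gribonval, G. Kutyniok, M. Nielsen and F. Voigtlaender. Approximation spaces of deep neural networks. \emph{Constr. Approx.} 55 (2022), 259--367.
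\bibitem{KS} A. K. H. Kim and R. J. Samworth. Global rates of convergence in log-concave density estimation. \emph{Ann. Statist.} 44 (2016), 2756--2779.
\bibitem{LSZ} W. Li, L. Shi and H. Zhou. Minimum-norm interpolation in weighted variation spaces: direct and inverse problems. arXiv:2611.01105.
\bibitem{LMX} Y. Liu, T. Mao and J. Xu. Geometry-dependent approximation and stability properties of shallow ReLU$^k$ networks on bounded Euclidean domains. arXiv:2611.13952.
\bibitem{Nazarov} F. L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. \emph{St. Petersburg Math. J.} 5 (1994), 663--717.
\bibitem{Pafis} M. Pafis. Economic cap coverings for log-concave measures. arXiv:2611.29013.
\bibitem{Petrushev} P. P. Petrushev. Direct and converse theorems for spline and rational approximation and Besov spaces. In \emph{Function Spaces and Applications}, Lecture Notes in Math. 1302, Springer, 1988, 363--377.
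\bibitem{Siegel} J. W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. \emph{Constr. Approx.}, 2025.
\bibitem{SX} J. W. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. \emph{Found. Comput. Math.} 24 (2024), 481--537.
\bibitem{YS} J.-Q. Yang and L. Shi. Boundary geometry determines optimal shallow ReLU approximation under weighted coefficient constraints. arXiv:2610.36854.
\end{thebibliography}
\end{document}
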